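\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Version Age with Contact Mobility:\\ A Proof by Counting Versions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A time-varying source is tracked by $n$ mobile nodes, which learn its versions through direct updates, gossip and pairwise meetings, all driven by independent Poisson processes. The rates are symmetric, and every pair meets at a rate proportional to $1/f(n)$. Hasan and Arafa bounded the average Version Age-of-Information (VAoI) in the disconnected and fully connected topologies for $f(n)=n$, $c\ln n$ and $c$. Their proof derives a recursion over subsets of nodes from a Stochastic Hybrid System (SHS) and unrolls it in six cases. We give a short, self-contained proof that follows a single version instead. The age of a node counts the versions that have not yet reached it, so its average is the version rate times the mean delivery delay. Adding the delays of all nodes then gives the average age exactly, as one harmonic-type sum. All six bounds follow at once, with matching lower bounds. No generator, recursion, time reversal or percolation coupling is used. We also recover the subset recursion, for arbitrary rates under which the source can reach every node, from the fact that a version first enters a subset exactly once.
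\end{abstract}

\section{Introduction}

Nodes that monitor a changing source can stay fresh by passing its updates to one another. The Version Age-of-Information (VAoI) measures how well they do so, by the number of versions a node lags behind the source. Yates \cite{yates} used a Stochastic Hybrid System (SHS) to derive a recursion for the average VAoI over subsets of nodes, and unrolled it to show that the age on the complete graph is logarithmic in the number of nodes $n$. Mobility has been studied for nodes that swap positions \cite{exchange} and for nodes that share content when they meet \cite{ioannidis}.

Hasan and Arafa \cite{contact} analyzed VAoI under the latter mechanism, which they call \emph{contact mobility}. With symmetric rates and a pairwise meeting rate $\lambda/f(n)$, they showed that the average age is $\mathcal{O}(\ln n)$, $\mathcal{O}((\ln n)^2/n)$ and $\mathcal{O}((\ln n)/n)$ for $f(n)=n$, $c\ln n$ and $c$, respectively, in both disconnected (DC) and fully connected (FC) networks. They extend the SHS recursion to meetings and then treat the six cases one by one.

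An alternative to SHS is also known. Maranzatto and Michelen \cite{fpp} identify the age distribution with that of a first passage percolation time, by reversing time and coupling with Dijkstra's algorithm. Maranzatto and Ulukus \cite{moments} deduce Yates's recursion from that theorem. Closest to our approach, Srivastava, Maranzatto and Ulukus \cite{varying} follow one update forward in time, and bound the age with high probability by the number of versions generated while that update reaches the whole network.

The question we take up here is: {\it can the average age be read off directly from the spread of one version?} We show that it can, in two steps. First, the age is the number of undelivered versions, so its average is the version rate times the mean delivery delay. Second, with symmetric rates, the more nodes are waiting for a version, the sooner one of them gets it, and these two effects cancel in the total delay. This gives an exact formula that covers all six cases and shows that each bound has the right order.

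Both ideas are classical. The first is Little's law \cite{little}. The second rests on the exponential phases of an epidemic, used by Janson \cite{janson} for distances in the randomly weighted complete graph and by Groenevelt, Nain and Koole \cite{groenevelt} for message delay in mobile networks. Our contribution is to join them into a direct proof of the results of \cite{contact}. We prove both steps in full, and use no result from the papers above.

\section{System Model}

We use the model of \cite{contact}. The source is node $0$, and the other nodes form the set $\mathcal{N}=\{1,\dots,n\}$, $n\geq2$. The network is driven by independent Poisson processes of four kinds. The source generates new versions at rate $\lambda_e>0$. It updates node $j\in\mathcal{N}$ at rate $\lambda_{0j}$. Node $i\in\mathcal{N}$ gossips to node $j\in\mathcal{N}\setminus\{i\}$ at rate $\lambda_{ij}$. Finally, each unordered pair $\{i,j\}\subseteq\{0\}\cup\mathcal{N}$ meets at rate $\lambda^m_{\{i,j\}}$.

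Let $N_i(t)$ be the version number at node $i$, with $N_i(0)=0$ for all $i$. By a \emph{transmission} from $i$ to $j$ we mean a source update or gossip from $i$ to $j$, or a meeting of the two. It replaces $N_j$ by $\max\{N_i,N_j\}$, and such transmissions occur at rate
\begin{align}
r_{ij}=\lambda_{ij}+\lambda^m_{\{i,j\}}.
\end{align}
A meeting is a transmission in both directions. Transmissions on different unordered pairs are independent.

The age of a nonempty set $S\subseteq\mathcal{N}$ and its steady-state average are
\begin{align}
\Delta_S(t)=N_0(t)-\max_{i\in S}N_i(t),\quad
\tilde v_S=\lim_{t\to\infty}\mathbb{E}[\Delta_S(t)],
\end{align}
and we write $\tilde v_1$ for $\tilde v_{\{1\}}$. Throughout, we assume that every node can be reached from the source along a path of positive rates $r_{ij}$. Under the \emph{full mobility} of \cite{contact}, where any two nodes can meet, this only excludes a source that never communicates.

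\section{Single-Version Framework \& Main Results}

Place a token at the source at time $s$. From then on, let every transmission from a holder of the token give a copy to the receiver. Let $T_i(s)$ be the delay until node $i$ holds the token, so that $T_0(s)=0$, and let $T_S(s)=\min_{i\in S}T_i(s)$. These delays depend only on the transmissions after time $s$, and their law does not depend on $s$. We write $T_i$ and $T_S$ when $s=0$. Their means are finite, since crossing a fixed path from the source, one transmission after another, takes mean time $\sum 1/r_{ij}$, summed along the path.

Let $s_\ell$ be the time at which version $\ell$ is generated. The set of nodes with $N_i\geq\ell$ is $\{0\}$ at time $s_\ell$, and a node joins it exactly when it receives a transmission from a member. It is therefore the set of holders of a token placed at time $s_\ell$. Since $\Delta_S(t)$ counts the versions $\ell\leq N_0(t)$ for which no node of $S$ has $N_i(t)\geq \ell$,
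\begin{align}\label{eq:count}
\Delta_S(t)=\sum_{\ell:\,s_\ell\leq t}\mathbf{1}\{T_S(s_\ell)>t-s_\ell\}.
\end{align}
The times $s_\ell$ arrive at rate $\lambda_e$, independently of the transmissions. Conditioning on them and averaging gives\footnote{If the nodes start with ages at most $d$ instead of $0$, the extra versions they lack add at most $d\,\mathbb{P}(T_S>t)$ to \eqref{eq:finite}. The limit is unchanged.}
\begin{align}\label{eq:finite}
\mathbb{E}[\Delta_S(t)]=\lambda_e\int_0^t\mathbb{P}(T_S>t-s)\,ds.
\end{align}
The integral tends to $\mathbb{E}[T_S]$ as $t\to\infty$, which proves the following form of Little's law.

\begin{proposition}\label{prop:little}
If every node is reachable from the source, then for every nonempty $S\subseteq\mathcal{N}$ the limit $\tilde v_S$ exists, is finite, and satisfies
\begin{align}\label{eq:little}
\tilde v_S=\lambda_e\,\mathbb{E}[T_S].
\end{align}
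\end{proposition}

Proposition~\ref{prop:little} is all that we need for the scaling results. Before turning to them, we show that it also yields the subset recursion of \cite{contact}.

For $i\in(\{0\}\cup\mathcal{N})\setminus S$, let $C_i(t)$ count the transmissions from $i$ into $S$ up to time $t$. This is a Poisson process of rate $r_i(S)=\sum_{j\in S}r_{ij}$. Up to and including time $T_S$, exactly one transmission carries the token into $S$. Node $i$ can send it only during $(T_{S\cup\{i\}},T_S]$, and any transmission from $i$ into $S$ in that interval carries it. Hence, almost surely,
\begin{align}
\sum_{i\notin S}\bigl[C_i(T_S)-C_i(T_{S\cup\{i\}})\bigr]=1,
\end{align}
where the sum includes $i=0$. Wald's identity states that $\mathbb{E}[C_i(\tau)]=r_i(S)\,\mathbb{E}[\tau]$ for every finite-mean stopping time $\tau$ of the transmission processes. Therefore
\begin{align}
\sum_{i\notin S}r_i(S)\bigl(\mathbb{E}[T_S]-\mathbb{E}[T_{S\cup\{i\}}]\bigr)=1.
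\end{align}
Multiplying by $\lambda_e$, and using \eqref{eq:little} and $T_{S\cup\{0\}}=0$, gives the recursion.

\begin{proposition}\label{prop:rec}
If every node is reachable from the source, then for every nonempty $S\subseteq\mathcal{N}$,
\begin{align}\label{eq:rec}
\tilde v_S=\frac{\lambda_e+\sum_{i\in\mathcal{N}\setminus S}r_i(S)\,\tilde v_{S\cup\{i\}}}{r_0(S)+\sum_{i\in\mathcal{N}\setminus S}r_i(S)}.
\end{align}
\end{proposition}

Splitting each $r_i(S)$ into its update or gossip part and its mobility part turns \eqref{eq:rec} into \cite[Proposition~1]{contact}.

For the rest of the paper we take the \emph{symmetric rates} of \cite{contact}. For a constant $\lambda>0$ and a function $f(n)>0$, these are $\lambda_{0j}=\lambda/n$ and $\lambda^m_{\{i,j\}}=\lambda/f(n)$, with gossip rate $\lambda_{ij}=0$ in the DC network and $\lambda_{ij}=\lambda/(n-1)$ in the FC network. Only two transmission rates remain: the source-to-node rate $a$ and the node-to-node rate $b$, given by
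\begin{align}\label{eq:ab}
a=\frac{\lambda}{f(n)}+\frac{\lambda}{n},\qquad
b=\frac{\lambda}{f(n)}+\begin{cases}0,&\text{DC},\\ \frac{\lambda}{n-1},&\text{FC}.\end{cases}
\end{align}

\section{Age Scaling with Contact Mobility}

Let $H_n=\sum_{k=1}^n1/k$, and keep $\lambda_e$, $\lambda$ and $c>0$ fixed as $n$ grows. The next lemma contains all six cases of \cite[Lemma~1]{contact}.

\begin{lemma}\label{lem:scaling}
With symmetric rates, in both the DC and FC networks, every node has steady-state average version age
\begin{align}\label{eq:exact}
\tilde v_1=\frac{\lambda_e}{n}\sum_{k=0}^{n-1}\frac{1}{a+kb}.
\end{align}
Consequently, for all $n\geq2$ and $f(n)>0$,
\begin{align}\label{eq:bounds}
\frac{n-1}{n-1+f(n)}\cdot\frac{\lambda_ef(n)H_n}{\lambda n}\;\leq\;\tilde v_1\;\leq\;\frac{\lambda_ef(n)H_n}{\lambda n}.
\end{align}
In particular,
\begin{align}
\tilde v_1&=\Theta(\ln n), &&\text{for } f(n)=n,\label{eq:s1}\\
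\tilde v_1&=\Theta\left(\frac{(\ln n)^2}{n}\right), &&\text{for } f(n)=c\ln n,\label{eq:s2}\\
\tilde v_1&=\Theta\left(\frac{\ln n}{n}\right), &&\text{for } f(n)=c.\label{eq:s3}
\end{align}
\end{lemma}

One argument covers every case, and it is given in the Appendix.

The other comparisons in \cite{contact} can be read from \eqref{eq:exact}. The sum is strictly decreasing in $a$ and in $b$. Thus faster mobility lowers the age in both topologies, and $\tilde v_1^{\text{FC}}<\tilde v_1^{\text{DC}}$. Since $H_n\leq1+\ln n$, the upper bound in \eqref{eq:bounds} also implies the three explicit bounds $\tilde v_1\leq K/\lambda$ used in the mobility cost optimization of \cite[Section~V]{contact}.

For the DC network with $f(n)=n$, we have $a=2b=2\lambda/n$, and \eqref{eq:exact} becomes $\tilde v_1=(\lambda_e/\lambda)(H_{n+1}-1)$. This agrees with the exact value found for that case in \cite[Appendix~A]{contact}.

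\subsection{Counting Versions vs.~Earlier Methods}

The SHS proofs \cite{yates,contact} reach the age of one node through the ages of sets of every size. They need a generator, Dynkin's formula, convergence to a steady state, and then an estimate for the resulting recursion. The proof of Lemma~\ref{lem:scaling} uses \eqref{eq:little} only for single nodes, and convergence is visible in \eqref{eq:finite}. Proposition~\ref{prop:rec} plays no part in it.

The percolation theorem of \cite{fpp} gives the whole age distribution, and for independent directed links it implies an identity of the form \eqref{eq:little}. For the average, the count \eqref{eq:count} and linearity of expectation replace both the time reversal and the coupling. They also apply unchanged to meetings, whose two directions are not independent. The same count replaces the percolation theorem on which the proof of the recursion in \cite{moments} depends.

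The forward argument of \cite{varying} tracks the time for an update to reach the \emph{last} node. Here we add the delays of \emph{all} nodes. This cancels the number of waiting nodes from each term, and gives the exact average with no concentration estimate.

\section{Conclusion}

We computed the average VAoI of symmetric DC and FC gossip networks with Poisson contact mobility by following one version. The age equals the version rate times the mean delivery delay, and the total delay is a harmonic-type sum. This proves the six scaling bounds of \cite{contact} together and shows that their orders are tight. Counting the first entry of a version into a set gives the subset recursion as well.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:scaling}]
For $k=0,\dots,n-1$, let $D_k$ be the length of time during which exactly $k$ nodes of $\mathcal{N}$ hold the token. In this phase $n-k$ nodes are waiting, and each receives the token at rate $a+kb$. The transmissions from holders to waiting nodes belong to different pairs, so they are independent. By memorylessness, $D_k$ is exponential with rate $(n-k)(a+kb)$. The phase adds $D_k$ to the delay of each of the $n-k$ waiting nodes, so
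\begin{align}
\sum_{i=1}^n\mathbb{E}[T_i]=\sum_{k=0}^{n-1}(n-k)\,\mathbb{E}[D_k]=\sum_{k=0}^{n-1}\frac{1}{a+kb}.
\end{align}
By symmetry the $n$ terms on the left are equal, and Proposition~\ref{prop:little} gives \eqref{eq:exact}.

By \eqref{eq:ab}, in either topology,
\begin{align}
\frac{\lambda}{f(n)}\leq\frac{a+kb}{k+1}\leq\frac{\lambda}{f(n)}+\frac{\lambda}{n-1}.
\end{align}
Substituting in \eqref{eq:exact} gives \eqref{eq:bounds}. When $f(n)=\mathcal{O}(n)$, the two sides of \eqref{eq:bounds} are within a constant factor of each other, so $\tilde v_1=\Theta(f(n)(\ln n)/n)$. This proves \eqref{eq:s1}--\eqref{eq:s3}.
\end{proof}

\end{document}
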